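\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist{nosep}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KInf}{\mathcal{K}_\infty}
\newcommand{\Xd}{\mathcal{X}_d}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\msg}{\mathsf{m}}
\newcommand{\zero}{\mathtt{0}}
\newcommand{\one}{\mathtt{1}}
\newcommand{\zoom}{\mathtt{z}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\LARGE\bf Optimal order of the disturbance gain in input-to-state stabilization of linear systems under data-rate constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

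\begin{abstract}
We determine how small the disturbance gain can be when a stabilizable linear system is made input-to-state stable through a finite-rate channel and no bound on the disturbance is known.
The state is sampled periodically, and the data rate $R$, in nats per unit time, need only exceed the sum of the positive real parts of the eigenvalues.
Let the modes excited by the disturbance grow like $t^{m-1}e^{\alpha t}$.
For $\alpha>0$, we construct a strategy whose gain is of order $s(\ln s)^{\alpha/R}(\ln\ln s)^{\alpha/R+m-1}$ for large disturbance magnitudes $s$, and we prove that no deterministic strategy has a gain of smaller order.
For small $s$, a gain $O(s|\ln s|^\theta)$ is achievable if and only if $\theta>\alpha/R$.
For $\alpha=0$ and $\alpha<0$, the optimal orders at both ends are $s(\ln|\ln s|)^m$ and $s$, respectively.
The lower bounds hold for the peak gain and, separately, for the asymptotic gain.
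\end{abstract}

\section{Introduction}\label{sec:intro}
When a feedback loop is closed over a digital channel, the controller sees only finitely many symbols in any finite time.
The consequences for stabilization are well understood; see the survey \cite{NFZE07}.
Much less is known about the consequences for disturbance attenuation.

The basic tool in this area is a quantizer whose range is rescaled online \cite{BL00} and recentered at a predicted state \cite{HOV02,L03,TM04}.
For linear systems with no disturbance, or with a known disturbance bound, it achieves stabilization at any data rate above a threshold set by the unstable eigenvalues \cite{HOV02,TM04}.
For random disturbances with bounded moments, the smallest stabilizing alphabet was found in \cite{KPRS22} by coding over several samples.

We are concerned with deterministic disturbances of unknown size, for which the natural objective is input-to-state stability (ISS) \cite{S89}.
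Liberzon and Ne\v{s}i\'c \cite{LN07} achieved ISS by switching between zooming in and zooming out, and their scheme also has a nonlinear $\ell_2$ gain \cite{KN08}.
Sharon and Liberzon \cite{SL12} obtained ISS at data rates approaching the threshold, and also treated output feedback.
Building on \cite{YL18}, Zamani and Yang \cite{ZY26} recently gave a Lyapunov-based design that achieves ISS with $N^{n_x}+2$ symbols per sample if $N>\|e^{A\tau_s}\|$.
Here $A$ is the system matrix, $n_x$ is its dimension, and $\tau_s$ is the sampling period.
The gains produced by their analysis differ from linear ones by powers of the disturbance magnitude.
In the other direction, Martins \cite{M06} showed that finite-set feedback cannot give an unstable plant a linear gain.
Malik, Kostina and Hassibi \cite{MKH26} bounded the rate needed for a prescribed $H_\infty$ cost when there is no disturbance and the initial state lies in a known annulus.
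These results do not identify the best possible ISS gain.

This paper finds its order, under the sole assumptions of stabilizability and a data rate $R$ above the classical threshold.
A rough count indicates what to expect.
Describing the order of magnitude of a disturbance of size $s$ takes time about $(\ln|\ln s|)/R$, in which a mode $e^{\alpha t}$ with $\alpha>0$ grows by the factor $|\ln s|^{\alpha/R}$.
However, the gain $s|\ln s|^{\alpha/R}$ is achievable neither for large nor for small $s$, because a larger disturbance may strike while an earlier one is being described.
For large $s$, we show that such interruptions cost exactly a factor $(\ln\ln s)^{\alpha/R}$.
For small $s$, they cost a positive power of $|\ln s|$, which can be made arbitrarily small but cannot be removed.
Moreover, only the modes excited by the disturbance affect the order of the gain.
In particular, an unstable plant admits a linear disturbance gain if and only if those modes are asymptotically stable.

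Our strategy borrows the division into stabilizing and searching stages from \cite{LN07,SL12,ZY26}, and it groups samples into blocks in the spirit of \cite{KPRS22}.
In searching stages it transmits the logarithm of the error, in the manner of universal integer codes \cite{E75} and unbounded search \cite{BY76}.
Each message is located by a header that its body avoids, as in prefix-synchronized codes \cite{G60,GO78}.
What gives the optimal order is that the controller is not told where a long message ends: it may act on premature readings, and these are shown to be harmless.
Our lower bounds start from a count of control signals, as do those in \cite{M06,MKH26}.
The additional ingredients are a generating-function count of successive disturbances and a bound on the number of symbol sequences available to small disturbances.

Section~\ref{sec:pre} sets up the problem, and Section~\ref{sec:main} states the results.
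The strategy is described in Section~\ref{sec:strat}, its ingredients are constructed in Section~\ref{sec:design}, and it is analyzed in Section~\ref{sec:proof}.
Section~\ref{sec:lower} proves the lower bounds.
An example and closing remarks follow in Sections~\ref{sec:ex} and~\ref{sec:end}.
All lemmas are proved in Appendix~\ref{appx}.

\emph{Notation:}
We write $|\cdot|$ for the $\infty$-norm of a vector and $\|\cdot\|$ for the induced matrix norm.
The class $\KInf$ consists of the increasing homeomorphisms of $\R_{\ge0}$.
The letter $C$ denotes a positive constant that may change between occurrences.
It may depend on the system and on design parameters, but not on time, the initial state, or the disturbance.

\section{Problem formulation}\label{sec:pre}

\subsection{System definition}
The plant is
\begin{equation}\label{eq:lin}
\dot x=Ax+Bu+Dd,\qquad x(0)=x_0,
\end{equation}
with state $x\in\R^{n_x}$, control $u\in\R^{n_u}$, disturbance $d\in\R^{n_d}$, and $D\ne0$.
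Disturbances are measurable and locally essentially bounded, and $\|d\|_J:=\esssup_{t\in J}|d(t)|$.

\begin{ass}[Stabilizability]\label{ass:stab}
There is a matrix $K$, fixed from now on, for which $A+BK$ is Hurwitz.
\end{ass}

The disturbance acts within the $A$-invariant subspace
\[
\Xd:=\operatorname{im}\begin{bmatrix}D&AD&\cdots&A^{n_x-1}D\end{bmatrix}.
\]
Let $\alpha$ be the largest real part of an eigenvalue of the restriction of $A$ to $\Xd$.
Let $m$ be the largest size of a Jordan block of this restriction whose eigenvalue has real part $\alpha$.
Then
\begin{equation}\label{eq:growth}
|e^{At}v|\le C(1+t)^{m-1}e^{\alpha t}|v|\qquad\forall v\in\Xd,\ t\ge0.
\end{equation}
The distance from $v\in\R^{n_x}$ to $\Xd$ is denoted by $\delta(v)$.

\subsection{Information structure}
Fix a sampling period $\tau_s>0$ and an integer $M\ge2$, and let $t_k:=k\tau_s$.
A \emph{strategy} consists of a sensor and a controller.
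At $t_k$, the sensor sends a symbol $i_k\in\{0,\ldots,M-1\}$ determined by $x(t_0),\ldots,x(t_k)$.
On $[t_k,t_{k+1})$, the controller applies an integrable input determined by $i_0,\ldots,i_k$.
Strategies are thus deterministic and causal, but otherwise arbitrary.
The data rate, in nats per unit time, is
\[
R:=\frac{\ln M}{\tau_s}.
\]

\begin{ass}[Data rate]\label{ass:rate}
We have $R>h$, where $h\ge0$ is the sum of the positive real parts of the eigenvalues of $A$, counted with multiplicity.
\end{ass}

This is the classical threshold: if $R<h$, not even the undisturbed system can be stabilized \cite{HOV02,TM04}.
Assumption~\ref{ass:rate} holds in the setting of \cite{ZY26}, where $M=N^{n_x}+2$ and $N>\max\{1,\|e^{A\tau_s}\|\}$, since then $N^{n_x}>e^{h\tau_s}$.

\section{Main results}\label{sec:main}
As in \cite{SW96,LN07,ZY26}, we express ISS through functions $\gamma_1,\gamma_2,\gamma_3\in\KInf$ such that
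\begin{gather}
|x(t)|\le\gamma_1(|x_0|)+\gamma_2(\|d\|_{[0,\infty)})\qquad\forall t\ge0,\label{eq:gs}\\
\limsup_{t\to\infty}|x(t)|\le\gamma_3\Bigl(\limsup_{t\to\infty}|d(t)|\Bigr),\label{eq:ag}
\end{gather}
where the upper limit of $|d|$ ignores null sets.
We call $\gamma_2$ the \emph{peak gain} and $\gamma_3$ the \emph{asymptotic gain}.

For $s>0$, let
\[
\ell(s):=1+\frac{|\ln s|}{2n_x},\qquad \ell_2(s):=1+\ln\ell(s).
\]
If $\alpha>0$, put $\theta_*:=\alpha/R$, which is less than $1$ by Assumption~\ref{ass:rate}, and fix any $\theta\in(\theta_*,1]$.
Define $\gamma(0):=0$ and $\gamma(s):=s\,g(s)$, where
\begin{equation}\label{eq:g}
g(s):=\begin{cases}
1,&\alpha<0,\\
\ell_2(s)^m,&\alpha=0,\\
\ell(s)^{\theta_*}\,\ell_2(s)^{\theta_*+m-1},&\alpha>0,\ s\ge1,\\
\ell(s)^{\theta},&\alpha>0,\ s\le1.
\end{cases}
\end{equation}
The factor $2n_x$ only serves to place $\gamma$ and $s\mapsto s\ell(s)^2$ in $\KInf$.

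\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:stab} and~\ref{ass:rate}, there are a strategy and a constant $C$ such that \eqref{eq:gs} and \eqref{eq:ag} hold for all $x_0$ and $d$ with
\[
\gamma_2=\gamma_3=C\gamma
\]
and with some $\gamma_1\in\KInf$ satisfying $\gamma_1(s)\le Cs\,\ell(s)^C$.
If $(A,D)$ is controllable, one can also take $\gamma_1=C\gamma$.
\end{thm}

\begin{thm}\label{thm:lower}
Let Assumption~\ref{ass:rate} hold, and let $\sigma\in\KInf$.
Suppose that, for $x_0=0$, some strategy satisfies either \eqref{eq:gs} with $\gamma_2=\sigma$ for all $d$, or \eqref{eq:ag} with $\gamma_3=\sigma$ for all $d$.
Then:
\begin{enumerate}[a)]
\item $\limsup_{s\to\infty}\sigma(s)/\gamma(s)>0$;
\item if $\alpha\le0$, then also $\limsup_{s\to0}\sigma(s)/\gamma(s)>0$;
\item if $\alpha>0$, there is $\theta'>\theta_*$, depending on $\sigma$, such that $\limsup_{s\to0}\sigma(s)/(s|\ln s|^{\theta'})>0$.
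\end{enumerate}
\end{thm}

Theorem~\ref{thm:main} contains \cite[Theorem~1]{ZY26}.
By Theorem~\ref{thm:lower}, its disturbance gains have optimal order, in the sense that they cannot be replaced by $o(\gamma)$, at infinity for every $\alpha$ and at zero for $\alpha\le0$.
In the remaining case, the achievable exponents of $|\ln s|$ form exactly the open interval $(\alpha/R,\infty)$.
The proof also gives a fading-memory estimate, \eqref{eq:fading}, which implies exponential convergence when $d\equiv0$.
We make no optimality claim for $\gamma_1$ or for the constants.

\section{Communication and control strategy}\label{sec:strat}
The strategy uses a block length $L$, a finite set $\calC\subset\R^{n_x}$, a function $H\in\KInf$ with $H(E)\ge E$, constants $Y,Z>1$, an integer $j_0\ge1$, and a family of messages.
All of these are specified in Section~\ref{sec:design}.
Put
\[
T:=L\tau_s,\qquad Q:=M^L=e^{RT},\qquad F:=e^{AT}.
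\]
At time $kT$, called \emph{step $k$}, the sensor selects one of $Q$ \emph{letters}.
It transmits the letter at the $L$ sampling times in $[kT,(k+1)T)$.
There is one \emph{cell letter} for each $\xi\in\calC$, and there are five special letters $\zero,\one,\ominus,\oplus,\zoom$.
The remaining letters are called \emph{digits}.
To each \emph{level} $j\in\Z$ corresponds a \emph{message} $\msg(j)$, which is a word of $n(j)$ letters.

The controller keeps an estimate $\hat x$ and a radius $E_k$, starting from $\hat x(0)=0$ and $E_0=0$.
It applies
\[
u=K\hat x,\qquad \dot{\hat x}=A\hat x+Bu\quad\text{on }[kT,(k+1)T),
\]
and adds a correction $v_k$ to $\hat x$ at time $(k+1)T$.
The letter of step $k$ determines $v_k$ and $E_{k+1}$ as follows.
\begin{itemize}
\item For the cell letter of $\xi$, set $v_k:=E_k\xi$ and $E_{k+1}:=E_k/2$.
\item For $\zoom$, set $v_k:=0$ and $E_{k+1}:=ZE_k$.
\item For any other letter, set $v_k:=0$. If the sequence of letters received so far ends with some $\msg(j)$, set $E_{k+1}:=\gamma(2^j)$ for the largest such $j$. Otherwise set $E_{k+1}:=0$.
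\end{itemize}
These rules are applied to every letter, whether or not it belongs to a message.

The sensor runs a copy of the controller, so it knows $E_k$ and $e_k:=e(kT)$, where $e:=x-\hat x$.
Between steps $\dot e=Ae+Dd$, and therefore $e_0=x_0$ and
\begin{equation}\label{eq:err}
e_{k+1}=Fe_k-v_k+w_{k+1},\qquad
w_{k+1}:=\int_{kT}^{(k+1)T}e^{A((k+1)T-\tau)}Dd(\tau)\,d\tau\in\Xd.
\end{equation}
A message is \emph{pending} at step $k$ if one of its letters, other than the last, was sent at step $k-1$.
The sensor compares $|e_k|$ with the threshold
\[
\Theta_k:=\begin{cases}
Y^{k-b}2^j,&\text{if a message of level $j$ begun at step $b$ is pending},\\
H(E_k),&\text{if no message is pending}.
\end{cases}
\]

\subsection{Stabilizing stages}
Step $k$ is \emph{stabilizing} if no message is pending and $|e_k|\le E_k$.
The sensor then sends the cell letter of some $\xi\in\calC$ with $|Fe_k-E_k\xi|\le E_k/4$.
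Hence
\begin{equation}\label{eq:stab}
|e_{k+1}-w_{k+1}|\le E_{k+1}/2.
\end{equation}

\subsection{Searching stages}
Every other step is \emph{searching}, and is of one of three kinds.
\begin{itemize}
\item If $|e_k|>\Theta_k$, there is an \emph{alarm}. The sensor abandons any pending message and computes
\begin{equation}\label{eq:level}
j:=\bigl\lceil\log_2\max\{|e_k|,H(\delta(e_k))\}\bigr\rceil.
\end{equation}
It replaces $j$ by $j_0$ if $0<j<j_0$, and sends the first letter of $\msg(j)$.
\item If there is no alarm and a message is pending, the sensor sends its next letter.
\item If there is no alarm and no message is pending, then $E_k<|e_k|\le H(E_k)$. The sensor sends $\zoom$, and we speak of a \emph{zooming step}.
\end{itemize}
Thus moderate escapes are handled by ordinary zooming, and large ones by transmitting their order of magnitude.

\section{Reachable sets, messages, and design parameters}\label{sec:design}

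\subsection{Stabilizing stages}
The set $\calC$ approximates the image of the unit cube after one block.

\begin{lem}\label{lem:cover}
For all sufficiently large $L$, we have $Q\ge32$ and $\|F\|\le Q$, and there is a set $\calC$ of at most $Q/2-5$ points, each of norm at most $Q$, such that $\min_{\xi\in\calC}|Fv-\xi|\le1/4$ whenever $|v|\le1$.
\end{lem}

Fix such $L$ and $\calC$.
The number $P$ of digits is then at least $Q/2$.
Let
\[
a:=e^{\alpha T},\qquad \omega_i:=(1+i)^{m-1}a^i,\qquad \Omega_i:=\omega_0+\cdots+\omega_i.
\]
By \eqref{eq:growth}, $|F^iv|\le C\omega_i|v|$ for $v\in\Xd$.
If $\alpha>0$, then $a=Q^{\theta_*}$, and we take $L$ so large that also $(Q/2)^\theta>a$.

\subsection{Searching stages}
For $j\le0$, let $y$ be the base-$P$ expansion of $|j|$, written with the digit letters, and set
\[
\msg(j):=\one\,y\,{\ominus}.
\]
For $j\ge1$, let $q$ be the least positive integer with $j\le Q^q/2$, and let $\kappa:=\lceil\log_Q(2q)\rceil$.
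Among the $Q^q$ words of length $q$ in the \emph{full} set of letters, at most $qQ^{q-\kappa}\le Q^q/2$ contain $\kappa$ consecutive letters $\zero$.
Let $y$ be the $j$th of the other words in lexicographic order, and set
\begin{equation}\label{eq:msg}
\msg(j):=\one\,\zero^{\kappa}\,\one\,y\,\one\,{\oplus}.
\end{equation}
We call $\one\zero^\kappa\one$ the \emph{header} and $y$ the \emph{body}.
The body may contain cell letters, the letter $\zoom$, and false endings $\one{\oplus}$, on all of which the controller will act.

\begin{lem}\label{lem:length}
The length $n(j)$ is nondecreasing for $j\ge1$, and there is $c_0\ge1$ such that $n(j)\le c_0\ell_2(2^j)$ for all $j\in\Z$.
If $\alpha>0$, then $\omega_{n(j)}\le Cg(2^j)$ for all $j\in\Z$.
\end{lem}

The remaining parameters are chosen one after another.
First, let $Y:=4Q^2$, $H(0):=0$, and
\[
H(E):=E\,(2p+|\ln E|)^p\qquad(E>0),
\]
where $p\ge1$.
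As a function of $\ln E$, $\ln H$ has slope between $1/2$ and $3/2$, so
\begin{equation}\label{eq:Hscale}
c^{1/2}H(E)\le H(cE)\le c^2H(E)\qquad\forall c\ge1.
\end{equation}
By Lemma~\ref{lem:length}, $4^{Qn(j)}$ is at most a fixed power of $2+|j|$.
We can therefore fix $p$ so large that $H(2^j)\ge4^{Qn(j)}2^j$ for all $j\in\Z$.
Since $4^Q\ge Y$, this and \eqref{eq:Hscale} give
\begin{equation}\label{eq:H}
H(2^j)\ge Y^{n(j)}2^j,\qquad H(2^{j-Qn(j)})\ge2^j\qquad\forall j\in\Z.
\end{equation}
Next, fix $Z\ge\max\{Y^2,e^{4p}\}$.
If $\alpha>0$, choose $\varepsilon\in(0,1)$ small enough, and then enlarge $Z$, so that
\begin{equation}\label{eq:Z}
Y^\varepsilon\le\sqrt a,\qquad Z^\varepsilon\ge Q,\qquad Z^{\theta_*}\ge Q^{4p}.
\end{equation}
Finally, choose $j_0\ge1$ such that
\begin{equation}\label{eq:j0}
QZ^{n(j)}\gamma(2^{j/Q})\le H^{-1}(2^j)\qquad\forall j\ge j_0.
\end{equation}
This is possible because the binary logarithms of the two sides are $j/Q+O(\ln j)$ and $j-O(\ln j)$.

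\section{Stability analysis}\label{sec:proof}
Fix $\lambda>0$ such that $2c_0\lambda T\le1$ and $\|e^{(A+BK)t}\|\le Ce^{-2\lambda t}$ for $t\ge0$.
Let
\[
\rho_0:=\max\{|x_0|,H(\delta(x_0))\},\qquad \rho_k:=|w_k|\quad(k\ge1).
\]
We will bound the error and the state by a multiple of
\[
U(t):=\max\Bigl\{\beta(\rho_0,t),\ \esssup_{0\le\tau\le t}\beta(|d(\tau)|,t-\tau)\Bigr\},
\qquad
\beta(s,t):=\min\{\gamma(s),\,e^{-\lambda t}s\,\ell(s)^2\},
\]
where $\beta(0,t):=0$.
For $t'\le t$ we have $\beta(s,t')\le e^{\lambda(t-t')}\beta(s,t)$, and also $\beta(s,t)\ge e^{-\lambda t}s$.
Hence, for all $t'\in[0,t]$ and almost all $\tau\in[0,t]$,
\begin{equation}\label{eq:U}
U(t')\le e^{\lambda(t-t')}U(t),\qquad |x_0|\le e^{\lambda t}U(t),\qquad |d(\tau)|\le e^{\lambda(t-\tau)}U(t).
\end{equation}

\subsection{Searching stages}
The first lemma says that a completed message is read correctly, whatever preceded it, and that premature readings barely move the estimate.

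\begin{lem}\label{lem:decode}
Suppose that a message of level $j$ begins at step $b$.
Then $|v_k|\le H^{-1}(2^j)$ at every step $k$ at which one of its letters is sent.
If the message is completed, then $E_{b+n(j)}=\gamma(2^j)$.
\end{lem}

Next, every alarm after step $0$ is caused by a disturbance in the preceding block.

\begin{lem}\label{lem:alarm}
If a message of level $j$ begins at step $b$, then $2^j\le C\rho_b$.
If there is no alarm at a step $k\ge1$, then $|w_k|\le2\Theta_k$.
\end{lem}

These two facts lead to the main estimate.

\begin{lem}\label{lem:search}
At every searching step, $|e_k|\le CU(kT)$.
\end{lem}

\subsection{Stabilizing stages}
The radius is halved at each stabilizing step, so the bound carries over to these steps.

\begin{lem}\label{lem:stab}
At every stabilizing step, $|e_k|\le E_k\le CU(kT)$.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:main}}
By Lemmas~\ref{lem:search} and~\ref{lem:stab}, $|e_k|\le CU(kT)$ for all $k$.
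For $t\in[kT,(k+1)T)$, the equation $\dot e=Ae+Dd$ and \eqref{eq:U} give
\[
|e(t)|\le C\bigl(|e_k|+\|d\|_{[kT,t]}\bigr)\le CU(t).
\]
The state satisfies $\dot x=(A+BK)x-BKe+Dd$.
Variation of constants and \eqref{eq:U} yield
\begin{equation}\label{eq:fading}
|x(t)|\le Ce^{-2\lambda t}|x_0|+C\int_0^te^{-2\lambda(t-\tau)}e^{\lambda(t-\tau)}U(t)\,d\tau\le CU(t).
\end{equation}

Now $U(t)\le\gamma(\rho_0)+\gamma(\|d\|_{[0,\infty)})$ and $\rho_0\le H(|x_0|)$.
This proves \eqref{eq:gs} with $\gamma_2=C\gamma$ and $\gamma_1=C\gamma\circ H$, and we have $\gamma_1(s)\le Cs\,\ell(s)^{p+1}$.
If $(A,D)$ is controllable, then $\delta\equiv0$ and $\rho_0=|x_0|$, so $\gamma_1=C\gamma$ suffices.

For any $t\ge t'\ge0$,
\[
U(t)\le\max\bigl\{\beta(\rho_0,t),\ \beta(\|d\|_{[0,t']},t-t'),\ \gamma(\|d\|_{[t',\infty)})\bigr\}.
\]
The first two terms vanish as $t\to\infty$.
Letting $t'\to\infty$ afterwards proves \eqref{eq:ag} with $\gamma_3=C\gamma$.
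\qed

\section{Lower bounds on the gain}\label{sec:lower}
Fix a strategy and a function $\sigma$ as in Theorem~\ref{thm:lower}, and let $x_0=0$ and $\bar\sigma:=2\sigma$.
In this section, time is counted in sampling periods and words consist of the original $M$ symbols.

\subsection{Histories and pulses}
A \emph{history} is a bounded disturbance on an interval $[0,t_l)$, possibly empty.
It is \emph{$s$-safe} if every continuation of it with values of norm at most $s$ gives $|x(t)|\le\bar\sigma(s)$ for all $t\ge t_l$.
The following lemma lets us treat the peak gain and the asymptotic gain together.

\begin{lem}\label{lem:safe}
For each finite set $\calS\subset(0,\infty)$, some history is $s$-safe for all $s\in\calS$.
\end{lem}

Given $\calS$, fix such a history and measure time from its end.
A continuation $d$ produces a \emph{word of length $k$}, namely $i_l\cdots i_{l+k-1}$, which depends only on the restriction of $d$ to $[0,t_k)$.
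Let
\[
z(d,k):=\int_0^{t_k}e^{A(t_k-\tau)}Dd(\tau)\,d\tau\in\Xd.
\]
Suppose that two continuations $d,d'$, bounded by $s,s'\in\calS$ respectively, produce the same word of length $k$.
They then receive the same control on $[0,t_k)$, so
\begin{equation}\label{eq:same}
|z(d,k)-z(d',k)|\le\bar\sigma(s)+\bar\sigma(s').
\end{equation}

We record one consequence.
Let $J\ge1$ be an integer, and let $\calS_J\subset\calS$ be either $\{2^j:J\le j\le2J\}$ or $\{2^{-j}:J\le j\le2J\}$.
Let $d$ be bounded by $1$, and suppose that the continuations $sd$ with $s\in\calS_J$ produce at most $J$ different words of length $k$.
Then two of them share a word.
Distinct $s,s'\in\calS_J$ satisfy $|s-s'|\ge(s+s')/3$, so \eqref{eq:same} implies
\begin{equation}\label{eq:pigeon}
\bar\sigma(s)\ge\tfrac13\,s\,|z(d,k)|\qquad\text{for some }s\in\calS_J.
\end{equation}

Our test disturbances are built from one pulse.
Let $\psi_k:=k^{m-1}e^{\alpha t_k}$.

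\begin{lem}\label{lem:pulse}
There are constants $c_2\ge c_1>0$ and a disturbance $\pi$, bounded by $1$ and vanishing outside $[0,\tau_s)$, such that $\zeta_k:=z(\pi,k)$ satisfies $c_1\psi_k\le|\zeta_k|\le c_2\psi_k$ for all $k\ge1$.
\end{lem}

Call a word \emph{quiet} if some continuation bounded by $1$ produces it.
The sensor must always be able to report a large disturbance promptly, and this takes a positive part of the data rate away from the small ones.

\begin{lem}\label{lem:quiet}
Let $\alpha>0$.
There are $S\ge1$ and an integer $q\ge2$, depending only on $\sigma$, $\tau_s$, and the system, with the following property.
If $1,S\in\calS$, then for each $i\ge0$ there are at most $(M^q-1)^i$ quiet words of length $iq$.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Parts a) and b) for $\alpha\le0$:}
If $\alpha<0$, apply \eqref{eq:pigeon} with $d=\pi$, $k=1$, and arbitrarily large $J\ge M$.
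Both choices of $\calS_J$ are allowed, so both claims follow.

Let $\alpha=0$.
Some coordinate of $\zeta_1,\ldots,\zeta_k$ has absolute values summing to at least $n_x^{-1}\sum_{i\le k}|\zeta_i|\ge k^m/C$.
A suitable succession $d$ of $k$ pulses $\pm\pi$ therefore has $|z(d,k)|\ge k^m/C$.
Apply \eqref{eq:pigeon} with $J=M^k$.
Since $\ell_2(s)\le Ck$ on $\calS_J$, some $s\in\calS_J$ has $\sigma(s)\ge\gamma(s)/C$.
Now let $k\to\infty$.

\paragraph{Part c):}
Take $S,q$ from Lemma~\ref{lem:quiet}, and set
\[
\theta':=\frac{\alpha q\tau_s}{\ln(M^q-1)}>\theta_*.
\]
For $i\ge1$, let $k:=iq$, $J:=(M^q-1)^i$, $\calS_J:=\{2^{-j}:J\le j\le2J\}$, and $\calS:=\calS_J\cup\{1,S\}$.
The continuations $s\pi$ with $s\in\calS_J$ produce quiet words, so \eqref{eq:pigeon} applies.
Since $\psi_k\ge e^{\alpha t_k}=J^{\theta'}$, it gives $s\in\calS_J$ with
\[
\bar\sigma(s)\ge\tfrac13c_1sJ^{\theta'}\ge s|\ln s|^{\theta'}/C.
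\]
Now let $i\to\infty$.

\paragraph{Part a) for $\alpha>0$:}
Suppose, to the contrary, that $\sigma(s)/\gamma(s)\to0$ as $s\to\infty$.
Define
\[
\nu:=8c_2/c_1,\qquad N_k:=\lceil2M^k/k\rceil,\qquad \mathcal A_k:=\{\nu^j:j\in\Z,\ 2N_k<j\le3N_k\}.
\]
For $s\in\mathcal A_k$ we have $\ell(s)\le CM^k/k$ and $\ell_2(s)\le Ck$.
Because $M^{\theta_*}=e^{\alpha\tau_s}$, it follows that $g(s)\le C\psi_k$.
Also $N_k/N_{k-1}\to M\ge2$, so $2N_k-3N_{k-1}$ grows exponentially.
Hence there is $k_0\ge2$ such that, for all $k\ge k_0$ and $s\in\mathcal A_k$,
\begin{equation}\label{eq:k0}
3N_{k-1}\le2N_k,\qquad
\bar\sigma(s)\le\tfrac14c_1\psi_ks,\qquad
k\,c_2\psi_{k^2}\,\nu^{3N_{k-1}}\le\tfrac14c_1\psi_ks.
\end{equation}
In particular, the sets $\mathcal A_k$ with $k\ge k_0$ are disjoint and lie in increasing order.

A \emph{chain} is a possibly empty sequence $(s_1,\ldots,s_r)$ with $s_i\in\mathcal A_{k_i}$ and $k_0\le k_1<\cdots<k_r$.
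Its \emph{duration} is $n:=k_1+\cdots+k_r$.
Its disturbance $d$ consists of the pulses $s_i\pi$, the $i$th starting after $k_1+\cdots+k_{i-1}$ periods.
For a nonempty chain, $d$ is bounded by $s_r$, and
\[
z(d,n)=s_r\zeta_{k_r}+\sum_{i<r}s_i\zeta_{k_i+\cdots+k_r}.
\]
Since $r\le k_r$ and $n\le k_r^2$, the last inequality in \eqref{eq:k0} gives
\begin{equation}\label{eq:chain}
\tfrac34c_1\psi_{k_r}s_r\le|z(d,n)|\le\tfrac54c_2\psi_{k_r}s_r.
\end{equation}

Fix $n$ and take $\calS:=\bigcup_{k_0\le k\le n}\mathcal A_k$.
We claim that distinct chains of the same duration $n'\le n$ produce distinct words of length $n'$.
Suppose that two nonempty chains of duration $n'$ produce the same word, and that their last entries are $s\in\mathcal A_k$ and $s'\in\mathcal A_{k'}$ with $s>s'$.
Then $k\ge k'$ and $\psi_{k'}s'\le\psi_ks/\nu$.
Inserting \eqref{eq:k0} and \eqref{eq:chain} into \eqref{eq:same} and dividing by $\psi_ks$, we obtain
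\[
\tfrac{19}{32}c_1=\tfrac34c_1-\tfrac54c_2/\nu\le\tfrac12c_1,
\]
which is false.
So the last entries agree.
Deleting them leaves two chains of equal duration that, by causality, again produce the same word.
The claim follows by induction on $n'$.

There are thus at most $M^n$ chains of duration $n$, for every $n\ge0$.
Give each chain of duration $n$ the weight $(y/M)^n$, where $0<y<1$, and sum over all chains:
\[
\frac1{1-y}\ge\prod_{k\ge k_0}\Bigl(1+\frac{N_ky^k}{M^k}\Bigr)
\ge\prod_{k\ge k_0}\Bigl(1+\frac{2y^k}{k}\Bigr)\ge\frac1{C(1-y)^2}.
\]
The last step uses $\ln(1+t)\ge t-t^2/2$ for $t\ge0$ and $\sum_{k\ge1}y^k/k=-\ln(1-y)$.
Letting $y\to1$ gives a contradiction.
\qed

\section{Example}\label{sec:ex}
The system simulated in \cite{ZY26} has
\[
A=\begin{bmatrix}1&0\\0&-1.5\end{bmatrix},\qquad
B=\begin{bmatrix}1\\0.5\end{bmatrix},\qquad
D=\begin{bmatrix}1\\0\end{bmatrix},\qquad \tau_s=0.1,\qquad M=27,
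\]
so that $h=\alpha=m=1$.
With the parameters used there, the radius gains a factor $1.2$ on the error in each searching period.
After a large pulse of size $s$, recapture therefore takes $\log_{1.2}s+O(1)$ periods, and the state reaches order $s^{1+0.1/\ln1.2}\approx s^{1.55}$.

On the same channel, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the optimal order for large $s$ is
\[
s\,(\ln s\,\ln\ln s)^{\theta_*},\qquad\theta_*=0.1/\ln27\approx0.030.
\]
Two symbols per sample already suffice, with $\theta_*\approx0.144$, whereas \cite{ZY26} requires at least six.
If $D$ is replaced by $[\,0\ \ 1\,]^\top$, then $\alpha=-1.5$, and two symbols give a linear disturbance gain although the plant is unstable.
These are comparisons of orders. The constants in our construction are large, and we do not claim an advantage at moderate amplitudes.

\section{Conclusion}\label{sec:end}
For stabilizable linear systems with sampled state measurements and a data rate above the classical threshold, we have identified the optimal order of the peak and asymptotic gains for large disturbances.
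For small disturbances, we have identified the optimal order when $\alpha\le0$ and the exact set of achievable logarithmic exponents when $\alpha>0$.

It remains to find the best initial-state gain compatible with these disturbance gains, and to design strategies with moderate constants.
Output measurements and unreliable channels are further natural directions.

\appendix
\section{Proofs of technical lemmas}\label{appx}
We begin with elementary properties of the gain.
By \eqref{eq:g}, $1\le g(s)\le C\ell(s)$, and $g(s)\ge\ell(s)^{\theta_*}$ if $\alpha>0$.
In the next three statements, $c>0$ is arbitrary and $C$ may depend on $c$.

First, if $|\ln(s'/s)|\le c\,\ell_2(s)$, then
\begin{equation}\label{eq:slow}
C^{-1}\le\ell(s')/\ell(s)\le C,\qquad C^{-1}\le g(s')/g(s)\le C.
\end{equation}
Indeed, if $|\ln s|$ is large, then $s$ and $s'$ lie on the same side of $1$ and $\ell(s')/\ell(s)\in[1/2,2]$.
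Otherwise both lie in a fixed compact subset of $(0,\infty)$.
In particular, $\beta(cs,t)\le C\beta(s,t)$.

Second, $\Omega_i$ is bounded if $\alpha<0$ and is at most $(1+i)^m$ if $\alpha=0$. Hence
\begin{equation}\label{eq:Omega}
\Omega_i\le Cg(s)\qquad\text{if }\alpha\le0\text{ and }i\le c\,\ell_2(s).
\end{equation}
If $\alpha>0$, we have instead $\Omega_i\le C\omega_i\le CQ^i$.

Third, for steps $l\le k$,
\begin{equation}\label{eq:recent}
0<W\le c\rho_l\quad\text{and}\quad e^{\lambda T(k-l)}\le c\,\ell(W)\qquad\Longrightarrow\qquad\gamma(W)\le CU(kT).
\end{equation}
To see this, note that $\gamma(W)\le CW\ell(W)\le Ce^{-\lambda T(k-l)}W\ell(W)^2$, so that
\[
\gamma(W)\le C\beta(W,(k-l)T)\le C\beta(\rho_l,(k-l)T).
\]
For $l=0$ we are done.
For $l\ge1$, \eqref{eq:err} shows that $\rho_l\le C|d(\tau)|$ on a subset of $[(l-1)T,lT]$ of positive measure.
On that subset, $\beta(\rho_l,(k-l)T)\le C\beta(|d(\tau)|,kT-\tau)$, which proves \eqref{eq:recent}.

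\subsection{Proof of Lemma~\ref{lem:cover}}
In this proof, constants are independent of $L$.
We have $\|F\|\le C(1+T)^{n_x}e^{hT}=o(Q)$ by Assumption~\ref{ass:rate}.
Let $\mathbb B$ be the closed unit ball, and let $\calC$ be a maximal subset of $F\mathbb B$ whose points are more than $1/4$ apart.
Maximality gives the covering property, and the points have norm at most $\|F\|$.
The balls of radius $1/8$ around them are disjoint and lie in $F\mathbb B+\frac18\mathbb B$.

Decompose $\R^{n_x}$ into the real generalized eigenspaces of $A$.
In a subspace whose eigenvalues have real part $\alpha'$, the projection of $F\mathbb B+\frac18\mathbb B$ has radius at most $C(1+T)^{n_x}e^{\max\{\alpha',0\}T}$.
Comparing volumes shows that $\calC$ has at most $C(1+T)^{n_x^2}e^{hT}=o(Q)$ points.
\qed

\subsection{Proof of Lemma~\ref{lem:length}}
For $j\le0$, we have $n(j)\le3+\log_P(1+|j|)\le C\ell_2(2^j)$.
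If $\alpha>0$, then $\log_Pa<\theta$, so
\[
\omega_{n(j)}\le C\ell_2(2^j)^{m-1}(1+|j|)^{\log_Pa}\le C\ell(2^j)^\theta.
\]

For $j\ge1$, we have $n(j)=q+\kappa+4$, where $q$ and $\kappa$ are nondecreasing in $j$.
Their definitions give $Q^q\le2Qj$ and $Q^\kappa<2Qq$.
Hence $n(j)\le C\ell_2(2^j)$ and $Q^{n(j)}\le C\ell(2^j)\ell_2(2^j)$.
If $\alpha>0$, it follows that
\[
\omega_{n(j)}=(1+n(j))^{m-1}\bigl(Q^{n(j)}\bigr)^{\theta_*}\le Cg(2^j).
\]
\qed

\subsection{Proof of Lemma~\ref{lem:decode}}
\paragraph{Step 1: levels increase in the short run.}
Consider a message of level $j''\ge1$, completed or abandoned, whose last transmitted letter is sent at step $k''$.
We claim that every message beginning in $(k'',k''+Qn(j'')]$ has level greater than $j''$.

Let $k$ be the first alarm in this interval.
If the message was abandoned, it is pending at $k$, so $\Theta_k\ge2^{j''}$.
If it was completed, then $E_{k''+1}\ge\gamma(2^{j''})\ge2^{j''}$, because the controller takes the largest matching level.
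Until step $k$, the radius loses at most a factor $2$ per step.
So again $\Theta_k\ge H(2^{j''-Qn(j'')})\ge2^{j''}$, by \eqref{eq:H}.
In both cases $|e_k|>2^{j''}$, and the new level exceeds $j''$.
Since $n(\cdot)$ is nondecreasing on positive levels, the argument can be repeated for each further alarm in the interval.

\paragraph{Step 2: nonpositive levels.}
If $j\le0$, the message contains no cell letter, so $v_k=0$ throughout.
On completion, the received sequence ends with $\one\,y\,{\ominus}$, where $y$ consists of digits.
Since $\one$ is not a digit, $j$ is the only matching level.

\paragraph{Step 3: positive levels.}
Let $j\ge j_0$, with $q,\kappa,y$ as in \eqref{eq:msg}.
Suppose that, after some letter of this message, the received sequence ends with $\msg(j')$.
We claim that either $j'\le j/Q$, or the letter is the last one and $j'=j$.
We may assume $j'\ge1$, and we denote the corresponding quantities by $q',\kappa',y'$.

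Suppose first that $\kappa'>\kappa$.
The word $\msg(j)$ begins with $\one$ and contains no run $\zero^{\kappa'}$, so this run of $\msg(j')$ was sent before step $b$.
Zeros are sent only in messages of positive level, and every message begins with $\one$.
The run therefore lies within one earlier message, whose level $j''$ has parameters $q''$ and $\kappa''\ge\kappa'$.
From $2q'\le Q^{\kappa'}\le Q^{\kappa''}<2Qq''$ we get $n(j')\le Qn(j'')$.
Hence step $b$ comes at most $Qn(j'')$ steps after the last transmitted letter of that earlier message.
Step~1 gives $j>j''$, so $\kappa\ge\kappa''\ge\kappa'$, a contradiction.

Thus $\kappa'\le\kappa$.
The final letter $\oplus$ of $\msg(j')$ comes after the header of $\msg(j)$.
The only maximal run of at least $\kappa'$ zeros in $\msg(j')$ starts at its second letter.
So the occurrence of $\msg(j')$ cannot start before step $b$, and there are three possibilities.
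\begin{itemize}
\item It is all of $\msg(j)$, and $j'=j$.
\item It is a proper prefix of $\msg(j)$. Then $y'\one{\oplus}$ is a prefix of $y$.
\item It starts after step $b$. Then $\zero^{\kappa'}\one y'$ lies within $y$.
\end{itemize}
In the last two cases $q'\le q-2$, so $j'\le Q^{q-2}/2<j/Q$ by the minimality of $q$.
This proves the claim.

The claim gives $E_{b+n(j)}=\gamma(2^j)$ on completion.
Moreover, the first letter $\one$ yields $v_b=0$ and $E_{b+1}=0$.
Every later letter except the last either multiplies the radius by at most $Z$ or resets it to at most $\gamma(2^{j/Q})$.
Hence, at each step $k>b$ of the message,
\[
|v_k|\le QE_k\le QZ^{n(j)}\gamma(2^{j/Q})\le H^{-1}(2^j)
\]
by \eqref{eq:j0}.
\qed

\subsection{Proof of Lemma~\ref{lem:alarm}}\label{appx:alarm}
We first decompose the error during a message of level $j$ begun at step $b$.
Write $r:=2^j$, $n:=n(j)$, and $\eta:=H^{-1}(r)$.
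By \eqref{eq:H}, $\eta\le2^{-Qn}r$.
By \eqref{eq:level}, $|e_b|\le r$ and $\delta(e_b)\le\eta$.
So $e_b=f_0+\tilde w_0$ with $|f_0|\le\eta$, $\tilde w_0\in\Xd$, and $|\tilde w_0|\le2r$.
For $i\ge1$, put $\tilde w_i:=w_{b+i}$ and $f_i:=Ff_{i-1}-v_{b+i-1}$.
If $0\le i\le n$ and the first $i$ letters are sent, then \eqref{eq:err} and Lemma~\ref{lem:decode} give
\begin{equation}\label{eq:split}
e_{b+i}=f_i+\sum_{l=0}^iF^{i-l}\tilde w_l,\qquad |f_i|\le(2Q)^i\eta\le r/2,
\end{equation}
and the sum lies in $\Xd$.

We now show by induction that
\begin{equation}\label{eq:inv}
|e_k-w_k|\le\Theta_k/2,\qquad H(\delta(e_k))\le\Theta_k\qquad\forall k\ge1.
\end{equation}
If step $k-1$ is stabilizing, both bounds follow from \eqref{eq:stab}, since $\delta(e_k)\le|e_k-w_k|$ and $\Theta_k=H(E_k)\ge E_k$.

If step $k-1$ is zooming, then $E_{k-1}>0$, so $k\ge2$.
The induction hypothesis gives $\delta(e_{k-1})\le E_{k-1}$.
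As $\Xd$ is $F$-invariant, $\delta(e_k)\le Q\delta(e_{k-1})\le E_k$.
Also $|e_k-w_k|\le QH(E_{k-1})\le H(ZE_{k-1})/2$ by \eqref{eq:Hscale}.

Finally, suppose that the $i$th letter of a message is sent at step $k-1$, so that $k=b+i$.
Then $\Theta_k\ge Y^ir$: for $i<n$ this is the definition, and for $i=n$ it follows from Lemma~\ref{lem:decode} and \eqref{eq:H}.
Since $|e_{k-1}|\le Y^{i-1}r$ and $|v_{k-1}|\le r$, we have $|e_k-w_k|\le2QY^{i-1}r\le Y^ir/2$.
By \eqref{eq:split} and \eqref{eq:Hscale}, $H(\delta(e_k))\le H((2Q)^i\eta)\le Y^ir$.
This proves \eqref{eq:inv}.

If there is no alarm at $k\ge1$, then $|w_k|\le|e_k|+\Theta_k/2\le2\Theta_k$.
At an alarm step $b$, the choice of level gives $2^j\le2^{j_0}\max\{|e_b|,H(\delta(e_b))\}$.
For $b=0$ this maximum is $\rho_0$.
For $b\ge1$, \eqref{eq:inv} and $|e_b|>\Theta_b$ show that it equals $|e_b|$ and is less than $2|w_b|$.
\qed

\subsection{Proof of Lemma~\ref{lem:search}}
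\paragraph{Case 1: a letter of a message is sent at step $k$.}
In the notation of Appendix~\ref{appx:alarm}, $k=b+i$ with $0\le i<n$.
Let
\begin{equation}\label{eq:W}
W:=\max\{r,|\tilde w_0|,\ldots,|\tilde w_i|\}.
\end{equation}
By Lemma~\ref{lem:alarm}, $|\tilde w_l|\le2Y^lr$ for $0\le l\le i$, and $W\le C\rho_{b+l}$ for one of these $l$.
In particular $r\le W\le2Y^nr$, so \eqref{eq:slow} applies to $r$ and $W$.
Moreover, $e^{2n\lambda T}\le e^{\ell_2(r)}\le C\ell(W)$ by the choice of $\lambda$.
Thus \eqref{eq:recent} yields
\begin{equation}\label{eq:gW}
g(r)W\le C\gamma(W)\le CU(k'T)\qquad\text{for }b+i\le k'\le b+2n.
\end{equation}
By Lemma~\ref{lem:length} and \eqref{eq:Omega}, $\Omega_n\le Cg(r)$ for every value of $\alpha$.
Hence \eqref{eq:split} gives $|e_k|\le r/2+C\Omega_nW\le Cg(r)W\le CU(kT)$.

\paragraph{Case 2: step $k$ is zooming.}
Let $\bar k\ge1$ be the first of the consecutive zooming steps ending at $k$.
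Put $i:=k-\bar k$ and $\mu:=|e_k|$, so that $\mu>E_k=Z^iE_{\bar k}$.
Step $\bar k-1$ is stabilizing or completes a message.
By \eqref{eq:stab} or \eqref{eq:split}, respectively,
\[
e_k=F^if+z'+z'',\qquad |f|\le E_{\bar k}/2,\qquad z'':=\sum_{l=\bar k}^kF^{k-l}w_l,
\]
where $z':=0$ in the first case and $z':=\sum_{l=0}^{n-1}F^{n+i-l}\tilde w_l$ in the second.
Since $|F^if|\le E_k/2<\mu/2$, at least one of $|z'|$ and $|z''|$ is at least $\mu/4$.

\emph{Suppose that $|z'|\ge\mu/4$.}
Then $\bar k=b+n$ and $E_{\bar k}=g(r)r$.
Let $W$ be the quantity \eqref{eq:W} at the last step of the message.
We have
\[
Z^ir<\mu\le8Q^ir\sum_{l=0}^{n-1}Q^{n-l}Y^l\le Q^iY^nr.
\]
As $Z/Q\ge Y$, this forces $i<n$.
By \eqref{eq:gW}, it is therefore enough to prove $\mu\le Cg(r)W$.

For $\alpha\le0$, this follows from $\mu\le C\Omega_{2n}W$ and \eqref{eq:Omega}.
For $\alpha>0$, we use $\omega_{n-l}\le\omega_na^{-l}$ and $|\tilde w_l|\le W^{1-\varepsilon}(2Y^lr)^\varepsilon$.
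Lemma~\ref{lem:length} and \eqref{eq:Z} give
\[
\mu\le CQ^i\omega_nW^{1-\varepsilon}r^\varepsilon\sum_{l\ge0}(Y^\varepsilon/a)^l
\le CZ^{i\varepsilon}g(r)W^{1-\varepsilon}r^\varepsilon
=CE_k^\varepsilon\bigl(g(r)W\bigr)^{1-\varepsilon}.
\]
Since $E_k<\mu$, the required bound follows.

\emph{Suppose that $|z''|\ge\mu/4$.}
By Lemma~\ref{lem:alarm} and \eqref{eq:Hscale},
\[
|w_l|\le2H(E_l)\le2Z^{-(k-l)/2}H(\mu)\qquad(\bar k\le l\le k).
\]
Let $N$ be the least integer with $Z^{N/4}\ge16H(\mu)/\mu$.
Since $Z^{1/4}\ge2Q$, the terms of $z''$ with $k-l>N$ have total norm at most $2Z^{-N/4}H(\mu)\le\mu/8$.
Hence $\mu\le C\Omega_N\rho_l$ for some $l\in[\bar k,k]$ with $k-l\le N$.

From $H(\mu)/\mu\le C\ell(\mu)^p$ we obtain
\[
N\le C+\frac{4p}{\ln Z}\ln\ell(\mu)\le C+\ln\ell(\mu).
\]
It follows that $\Omega_N\le Cg(\mu)$.
For $\alpha\le0$ this is \eqref{eq:Omega}, and for $\alpha>0$ we have $\Omega_N\le CQ^N\le C\ell(\mu)^{\theta_*}$ by \eqref{eq:Z}.
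Thus $W':=\mu/g(\mu)\le C\rho_l$.
Since $0\le\ln g(\mu)\le C\ell_2(\mu)$, \eqref{eq:slow} applies to $\mu$ and $W'$.
It gives $\mu\le C\gamma(W')$ and $e^{\lambda TN}\le C\ell(\mu)\le C\ell(W')$.
Now \eqref{eq:recent} yields $\mu\le CU(kT)$.
\qed

\subsection{Proof of Lemma~\ref{lem:stab}}
Let $k$ be the first step of a stabilizing stage.
If $k=0$, then $E_k=0$.
If step $k-1$ is zooming, then $E_k<Z|e_{k-1}|\le CU(kT)$ by Lemma~\ref{lem:search} and \eqref{eq:U}.
If step $k-1$ completes a message, then $E_k=g(r)r\le CU(kT)$ by \eqref{eq:gW}.
At each further step of the stage, the radius is halved, whereas $U$ falls by at most the factor $e^{\lambda T}<2$.
The bound therefore persists with the same constant.
\qed

\subsection{Proof of Lemma~\ref{lem:safe}}
If \eqref{eq:gs} holds with $\gamma_2=\sigma$, the empty history works.
Assume instead \eqref{eq:ag} with $\gamma_3=\sigma$.
An \emph{$s$-extension} of a history is a history obtained by appending values of norm at most $s$.

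Every history has an $s$-safe $s$-extension.
Otherwise, each of its $s$-extensions could be $s$-extended by at least one period so as to include a new time at which $|x|>2\sigma(s)$.
Repeating this indefinitely would produce, by causality, a disturbance with $\limsup|d(t)|\le s$ and $\limsup|x(t)|\ge2\sigma(s)$.
This contradicts \eqref{eq:ag}.

An $s$-safe history stays $s$-safe under $s'$-extensions with $s'\le s$.
It therefore suffices to apply the preceding paragraph to the elements of $\calS$ in decreasing order.
\qed

\subsection{Proof of Lemma~\ref{lem:pulse}}
In the complexification of $\Xd$, take a generalized eigenvector $v$ of rank $m$ whose eigenvalue has real part $\alpha$.
Then $|e^{At}v|\ge(1+t)^{m-1}e^{\alpha t}/C$ for $t\ge0$.
If the eigenvalue is real, choose $v$ real and let $\zeta:=v$.
Otherwise let $\zeta:=v+\bar v$.
In either case a fixed spectral projection maps $e^{At}\zeta$ to $e^{At}v$, so $\zeta\in\Xd$ obeys a lower bound of the same form.

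The subspace $\Xd$ is the reachable set of $(A,D)$ in time $\tau_s$ under bounded inputs.
After rescaling $\zeta$, some $\pi$ bounded by $1$ and supported in $[0,\tau_s)$ thus has $z(\pi,1)=\zeta$.
Then $\zeta_k=e^{At_{k-1}}\zeta$, which gives the lower bound.
The upper bound follows from \eqref{eq:growth}.
\qed

\subsection{Proof of Lemma~\ref{lem:quiet}}
By \eqref{eq:growth} and $\alpha>0$, there is $c_3$ such that, for all $q\ge1$, we have $|e^{At_q}v|\le c_3\psi_q|v|$ on $\Xd$ and $|z(d,q)|\le c_3\psi_q$ for every $d$ bounded by $1$.
Choose $S\ge1$, and then $q\ge2$, such that
\[
c_1S-c_3(2\bar\sigma(1)+1)\ge1,\qquad \psi_q>\bar\sigma(S)+\bar\sigma(1).
\]
Prefixes of quiet words are quiet.
So it suffices to show that every quiet word has an extension by $q$ symbols that is not quiet.

Let a word of length $k$ be produced by a continuation $d$ bounded by $1$.
Let $\tilde d$ agree with $d$ on $[0,t_k)$ and equal $S\pi(\cdot-t_k)$ afterwards.
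Its word of length $k+q$ extends the given word.
Suppose that this extension is also produced by some $d'$ bounded by $1$.
The vector $\Delta:=z(d,k)-z(d',k)$ lies in $\Xd$, and $|\Delta|\le2\bar\sigma(1)$ by \eqref{eq:same}.
Consequently,
\[
|z(\tilde d,k+q)-z(d',k+q)|
=\bigl|e^{At_q}\Delta+S\zeta_q-z(d'(t_k+\cdot),q)\bigr|
\ge\psi_q>\bar\sigma(S)+\bar\sigma(1).
\]
This contradicts \eqref{eq:same} for $\tilde d$ and $d'$.
\qed

\end{document}
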